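# On Learning Regular Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone Boolean function is *regular* if its variables can be ranked so that moving a 1 to a higher-ranked variable never decreases its value. We ask how well such a function can be learned under the uniform distribution on $\{0,1\}^n$ when the ranking is unknown. The best polynomial-time guarantee we know of is the one for all monotone functions, error $1/2-\Omega((\log n)/\sqrt n)$. We show that the optimal error in polynomial time is $\Theta(1/\sqrt{\log n})$. More generally, for $n\log^7 n\le s\le 2^{n^{0.99}}$, the optimal error from $s$ examples is $\Theta((\log n)/(\log s)^{3/2})$. The algorithm uses random examples and time polynomial in $s$, while the lower bound allows membership queries and unlimited time. We also treat monotone functions whose variables fall into $w$ ranked chains. With polynomially many examples, their optimal error passes from $o(1)$ to $1/2-o(1)$ at $w=(\log n)^{1+o(1)}$.

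## 1. Introduction

Let $f:\{0,1\}^n\to\{0,1\}$ be monotone, and let $x^{ij}$ denote $x$ with bits $i$ and $j$ exchanged. Variable $i$ is *at least as strong* as variable $j$, written $i\succeq j$, if $f(x^{ij})\ge f(x)$ whenever $x_i=0$ and $x_j=1$. This relation is transitive. The function is *regular* if every two variables are comparable. (Threshold logic calls such functions *2-monotonic*, voting theory calls them *complete simple games*, and extremal set theory calls them *shifted* up-sets.) The *width* of a monotone function is the least number of $\succeq$-chains covering its variables. Thus regular means width 1, and every monotone function has width at most $n$.

The *distance* between two functions is the probability that they differ at a uniformly random point, and the *error* of a hypothesis is its distance from the target. The oracle $SAMPLE$ returns a uniformly random labeled example. The oracle $MEMBER$ labels any requested point, so it can simulate $SAMPLE$. We measure an algorithm by its expected error on the worst target. Hypotheses may toss coins, since fixing the coins at random gives a deterministic hypothesis with the same expected error.

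Our question comes from Blum, Burch, and Langford [2]. They end their study of monotone functions with a proposal: rank the variables by observed correlation with the label, and predict by the majority of a prefix of the ranking. For a general monotone target, such a ranking is valid only on average over the input. What can be learned from it when it is valid at every input? The targets with this property are the regular functions. They include the monotone linear threshold functions, of which there are only $2^{O(n^2)}$. But there are $2^{\Omega(2^n/n^{3/2})}$ regular functions [14], so counting gives no useful sample bound.

For all monotone functions, Kearns, Li, and Valiant [8] obtained error $1/2-\Omega(1/n)$ in polynomial time. Blum, Burch, and Langford obtained $1/2-\Omega(1/\sqrt n)$, and proved that polynomially many queries cannot beat $1/2-O((\log n)/\sqrt n)$. O'Donnell and Wimmer [13] matched that bound. Bshouty and Tamon [4] reach error $\epsilon$ in time $n^{O(\sqrt n/\epsilon)}$, and Blais et al. [1] show that $2^{\Omega(\sqrt n/\epsilon)}$ queries are needed over a wide range of $\epsilon$. For regular functions, Boros et al. [3] give an exact algorithm using $MEMBER$. Its cost grows with the number of minimal true points, which is exponential even for majority. We know of no earlier bound specific to learning the whole regular class from random examples.

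We show that $n\log^7 n$ random examples and polynomial time suffice for error $O(1/\sqrt{\log n})$. Larger samples of size $s$ give error $O((\log n)/(\log s)^{3/2})$ (Theorem 7). Even small constant error requires $\Omega(n)$ examples, because there are $2^{\Omega(n)}$ majorities of subsets at constant distance from one another.

The error bound is optimal up to a constant factor, even with $MEMBER$ (Theorem 10). So no polynomial budget improves on the nearly linear one by more than a constant factor. For width $w\le\log n$, we determine the optimal error with a polynomial budget to be $\sqrt{w/\log n}$, up to a factor $O(\log 2w)$. For $w=\omega(\log n)$ it is $1/2-o(1)$ (Theorems 9 and 11).

Several tools are borrowed. We encode the input by the dyadic quantile construction of Komlós, Major, and Tusnády [10]. We measure its coordinates by a form of the geometric influences of Keller, Mossel, and Sen [9]. Learning by estimating orthogonal coefficients goes back to Linial, Mansour, and Nisan [12], and Kunsch [11] applied it with Haar functions to monotone functions on $[0,1]^d$. The main new step is the influence bound of Lemmas 2 and 3.

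Throughout, $x(I)=\sum_{i\in I}x_i$, intervals of variables are intervals of integers, $\log$ has base 2, and $n$ is sufficiently large. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2. Learning a sorted function

Call $f$ *sorted* if it is monotone and $1\succeq2\succeq\dots\succeq n$. Moving a 1 to the left then never decreases $f$. This section treats sorted targets, and Section 3 finds the ranking.

A sorted function is an increasing function of the random walk formed by the prefix sums of $x$. The walk has about $\log n$ weakly dependent scales. One therefore expects $f$ to resemble a monotone function of $\log n$ variables, whose total influence is $O(\sqrt{\log n})$. We prove a bound of this size for the coarse shape of the walk, and geometrically smaller bounds for its finer details.

**Theorem 1** *Let $s\ge n$. There is an algorithm using $s$ calls to $SAMPLE$ and time polynomial in $s$ that, on every Boolean target within distance $\eta$ of a sorted function, has expected error*
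$$O\left(\eta+\frac{\log n}{(\log s)^{3/2}}\right).$$

For sorted $f$, put $a_i=\mathbf E[f\mid x_i=1]-\mathbf E[f\mid x_i=0]$. This is the probability that flipping bit $i$ changes $f$. It is also a Fourier coefficient of $2f-1$, so $\|a\|^2=\sum_i a_i^2\le1$. For $i<j$,
$$a_i-a_j=\mathbf E[f\mid x_i=1,x_j=0]-\mathbf E[f\mid x_i=0,x_j=1]=2\Pr[f(x)\ne f(x^{ij})]. \tag{1}$$
In particular the $a_i$ are nonincreasing. Appending irrelevant variables keeps $f$ sorted, so we allow indices $i>n$, with $a_i=0$.

We now encode $x$ by independent uniform *coordinates* $U_v\in(0,1)$. Partition the variables into intervals called *roots*. Recursively cut each interval $I$ of length at least 2 into a left half $I'$ and a right half $I''$, with lengths differing by at most 1. For a distribution function $F$, the $u$-quantile is $\min\{z:F(z)\ge u\}$.

- Each root $I$ has a *root coordinate* $v$. It sets $x(I)$ to the $U_v$-quantile of the binomial law with parameters $|I|$ and $1/2$.
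- Each interval $I$ that is cut has a *split coordinate* $v$. Given $x(I)=k$, it sets $x(I')$ to the $U_v$-quantile of the number of elements of $I'$ in a uniform $k$-subset of $I$.

The *depth* $d_v$ of $v$ is the number of cuts leading from the root to its interval. There are $n$ coordinates, and the resulting vector $x(U)$ is uniform. The preimage of each $x$ is a box with easily computed rational endpoints. Given a uniform $x$, we can therefore produce a uniform $U$ with $x(U)=x$.

Adding a random element to a uniform $k$-subset of $I$ raises its count in $I'$ by 0 or 1. Hence each quantile also rises by 0 or 1 when $k$ becomes $k+1$. By induction, raising $x(I)$ by one, with the split coordinates inside $I$ fixed, changes exactly one bit of $I$, from 0 to 1. It follows that raising a root count by one adds a 1, and raising a split count by one moves a 1 from $I''$ to $I'$. Thus $g(U)=f(x(U))$ is monotone in every coordinate.

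For any monotone $\{0,1\}$-valued $g$, fixing the coordinates other than $v$ leaves a step function of $U_v$, with some threshold $\theta_v\in[0,1]$. Write $\bar\theta=\min\{\theta,1-\theta\}$ and define
$$\psi(\theta)=\bar\theta\sqrt{\log(1/\bar\theta)},\qquad J_v=\mathbf E\,\psi(\theta_v),$$
with $\psi(0)=\psi(1)=0$. Note that $\psi(\theta)\ge\bar\theta$. Let $b$ be the power of two in $[32\log n,64\log n)$.

Theorem 1 rests on three lemmas.

**Lemma 2** *Let $f$ be sorted, let the roots be arbitrary, and let $v$ have interval $I=[p,q]$ of length $m$.*

*(a) If $v$ is a split coordinate and $p>b$, then $J_v\le C\sqrt m\,(a_{p-b}-a_{q+b}+n^{-4})$.*

*(b) If $v$ is a root coordinate and $p>b$, then $J_v\le C\sqrt m\,(a_{p-b}+n^{-4})$.*

*(c) If $v$ is a split coordinate, then $J_v\le m^{3/2}(a_p-a_q)$.*

When $n$ is a power of two, the *standard roots* are the singletons $\{1\},\dots,\{2b\}$ and the intervals $R_j=[2^j+1,2^{j+1}]$ for $2b\le2^j<n$. There are $O(\log n)$ of them.

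**Lemma 3** *For sorted $f$, the standard roots, and every $d\ge0$,*
$$\sum_{v:\,d_v=d}J_v\le C\,2^{-d/2}\left(\|a\|\sqrt{\log n}+1/n\right).$$

**Lemma 4** *Let $V$ be a finite set of coordinates, with at most $M2^d$ of each depth $d\ge0$. Let $D\ge0$ be an integer, $\lambda\ge5$, and $T>0$. There is an orthonormal family $\Phi$ of functions on $(0,1)^V$ with*
$$\log|\Phi|\le T+CM\left(2^D-1+2^{-\lambda}\right)$$
*and the following property. If $g:(0,1)^V\to\{0,1\}$ is monotone and $\sum_{d_v=d}J_v\le B2^{-d/2}$ for every $d$, then the squared $L^2$ distance from $g$ to the span of $\Phi$ is at most*
$$C\lambda B2^{-D/2}/T.$$
*The family can be listed and evaluated in time polynomial in $|V|$, $|\Phi|$, and $2^{D+T}$.*

**Proof of Theorem 1.** Append irrelevant variables to make $n$ a power of two, and use the standard roots. By Lemma 3, we may apply Lemma 4 with $M=\Theta(\log n)$ and $B=O(\sqrt{\log n})$.

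Take $T=(\log s)/4$. With $C$ as in Lemma 4, choose a constant $\lambda$ such that $CM2^{-\lambda}\le(\log s)/8$. Let $D$ be the largest integer with $CM(2^D-1)\le(\log s)/8$. Then $|\Phi|\le\sqrt s$ and $2^D=\Omega(\log s/\log n)$. Every sorted function, viewed as a function of $U$, is therefore within squared distance $\epsilon=O((\log n)/(\log s)^{3/2})$ of the span of $\Phi$. The target is within squared distance $2\epsilon+2\eta$.

Convert each example $x$ to a point $U$. Estimate the coefficient of each $\phi\in\Phi$ by the empirical mean of $\phi(U)$ times the label. Each estimate is unbiased and has variance at most $1/s$. The resulting linear combination $\tilde g$ thus has expected squared distance at most $2\epsilon+2\eta+s^{-1/2}$ from the target.

To predict at $x$, draw $U$ from its box and output 1 if $\tilde g(U)\ge1/2$. The error is at most four times the squared distance. The members of $\Phi$ are products of step functions, so polynomially many bits of each $U_v$ determine all their values, except with exponentially small probability. ∎

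**Proof of Lemma 2.** Fix all coordinates except $v$. Let $Z$ be the count that $v$ determines, and let $F$ be its distribution function. We first show that if $\theta=F(z)\in(0,1)$, then
$$\psi(\theta)\le C\sqrt m\,\Pr[Z\in\{z,z+1\}]. \tag{2}$$

The law of $Z$ is binomial or hypergeometric. It is log-concave, and each of its tails at distance $r$ from the mean is at most $e^{-2r^2/m}$ [7]. Both properties hold for $-Z$ too, so we may assume $\theta\le1/2$. Let $z'$ be least with $F(z')\ge3/4$. The tail bounds give $1\le z'-z\le C\sqrt{m\log(1/\theta)}$. Partial sums of a log-concave sequence are log-concave, so
$$\frac{\Pr[Z=z+1]}{\theta}\ge\ln\frac{F(z+1)}{F(z)}\ge\frac{\ln(3/(4\theta))}{z'-z}\ge c\sqrt{\frac{\log(1/\theta)}{m}}.$$
This proves (2).

For (a), call $x$ *critical* if some exchange of two bits in $I$ changes $f(x)$. If $\theta_v=F(z)\in(0,1)$, then the inputs given by $Z=z$ and $Z=z+1$ are both critical. Averaging (2) gives $J_v\le C\sqrt m\,\Pr[x\text{ is critical}]$.

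Consider the two *buffers* $[p-b,p-1]$ and $[q+1,q+b]$. Call $x$ *good* if each buffer contains at least $b/4$ zeros and at least $b/4$ ones. This fails with probability at most $4e^{-b/8}\le n^{-4}$.

Suppose that $x$ is good and critical, with $f(x)=0$. Then $f(x^{ij})=1$ for some $i<j$ in $I$ with $x_i=0$ and $x_j=1$. Take any zero $i'$ of the left buffer and any one $j'$ of the right buffer. We obtain $x^{i'j'}$ from $x^{ij}$ by moving a 1 from $i$ to $i'$ and another from $j'$ to $j$. Both moves go left, so $f(x^{i'j'})=1$. The case $f(x)=1$ is symmetric.

Thus, at a good critical point, exchanging a random bit of the left buffer with a random bit of the right buffer changes $f$ with probability at least $1/16$. By (1),
$$\Pr[x\text{ is critical}]\le8(a_{p-b}-a_{q+b})+n^{-4}.$$

For (b), call $x$ critical if flipping some bit $i\in I$ changes $f(x)$. Then so does flipping any bit of the left buffer that equals $x_i$. The same argument bounds the probability of a critical point by $4a_{p-b}+n^{-4}$.

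For (c), let $x^*$ be obtained from $x$ by a uniformly random permutation of $I$. Suppose $y$ is also uniform, and is coupled to $x$ so that the two always differ by a permutation of $I$. Then one random vector can serve as both $x^*$ and $y^*$, and hence
$$\Pr[f(x)\ne f(y)]\le2\Pr[f(x)\ne f(x^*)]. \tag{3}$$
A permutation of $I$ is a product of fewer than $m$ exchanges. By (1), the right side of (3) is at most $m(a_p-a_q)$.

Apply this with $y$ obtained by resampling $U_v$. It gives $\mathbf E[2\theta_v(1-\theta_v)]\le m(a_p-a_q)$. Finally, $\bar\theta_v$ is either 0 or at least $2^{-m}$, so $\psi(\theta_v)\le\sqrt m\,\bar\theta_v\le\sqrt m\cdot2\theta_v(1-\theta_v)$. ∎

**Proof of Lemma 3.** We may assume $2^d\le n$. A singleton root $\{i\}$ has depth 0 and $J_v=a_i/2$, so the singletons contribute $O(\|a\|\sqrt b)$. The terms $n^{-4}$ in Lemma 2 contribute $O(n^{-5/2})$ in total, which is within the claimed bound. We omit them below.

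Put $\alpha_j=2^{j/2}a_{2^{j-1}}$. Since the $a_i$ are nonincreasing,
$$\sum_j\alpha_j^2\le4\sum_j\ \sum_{2^{j-2}<i\le2^{j-1}}a_i^2\le4\|a\|^2.$$
Every interval $[p,q]\subseteq R_j$ has $p-b>2^{j-1}$. By Lemma 2(b), the root coordinates of the $R_j$ contribute at most $C\sum_j\alpha_j=O(\|a\|\sqrt{\log n})$.

The split coordinates of depth $d$ in $R_j$ have disjoint intervals of length $m_j=2^{j-d}$. After these intervals are extended by $b$ on each side, any pair $i,i+1$ lies in at most $2+2b/m_j$ of them. Summing Lemma 2(a) or Lemma 2(c), whichever is better, and telescoping, we bound their contribution by
$$C\sqrt{m_j}\,\min\{m_j,1+b/m_j\}\,a_{2^{j-1}}\le C2^{-d/2}\alpha_j\left(1+\min\{m_j,b/m_j\}\right).$$
For fixed $d$ the $m_j$ are distinct powers of two, so
$$\sum_j\left(1+\min\{m_j,b/m_j\}\right)^2=O(\log n+b)=O(\log n).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 4.** We define nested partitions $P_l$ of $(0,1)$, ignoring endpoints. The partition $P_0$ is trivial. For $l\ge1$, take the cell $(0,2^{-4^l})$, cut each interval $(2^{-r-1},2^{-r})$ with $1\le r<4^l$ into $2^l$ equal cells, and reflect everything about $1/2$. There are at most $16^l$ cells.

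A step function with threshold $\theta$ is within squared distance $2^{-l}\psi(\theta)$ of its average over the cells of $P_l$. For $l=0$ this is immediate. For $l\ge1$, the squared distance is at most the length of the shorter piece into which $\theta$ cuts its cell. In an end cell this is at most $\bar\theta$, and $\sqrt{\log(1/\bar\theta)}\ge2^l$. Any other cell containing $\theta$ has length at most $2^{-l}\bar\theta$.

Choose an orthonormal basis of $L^2(0,1)$ by levels. Level 0 is the constant function. Level $l$ spans the $P_l$-measurable functions orthogonal to the earlier levels. Products $\phi$ of such functions, with a level $l_v(\phi)$ in each coordinate, form an orthonormal basis of $L^2((0,1)^V)$. The preceding estimate gives
$$\sum_{\phi:\,l_v(\phi)\ge l}\hat g(\phi)^2\le2^{1-l}J_v\qquad(l\ge1).$$

Writing $z_+=\max\{z,0\}$, define
$$\operatorname{cost}(\phi)=\lambda\sum_{v:\,l_v(\phi)\ge1}\bigl(l_v(\phi)+d_v-D\bigr)_+,$$
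and let $\Phi$ consist of the products of cost at most $T$. The sum $\sum_{l\ge1}2^{1-l}(l+d-D)_+$ equals $4\cdot2^{d-D}$ for $d\le D$, and $4+2(d-D)$ for $d>D$. Therefore
$$\sum_\phi\hat g(\phi)^2\operatorname{cost}(\phi)\le\lambda B\left(\sum_{d\le D}4\cdot2^{d/2-D}+\sum_{d>D}(4+2(d-D))2^{-d/2}\right)\le C\lambda B2^{-D/2}.$$
Markov's inequality gives the approximation bound.

For the size of $\Phi$, we have
$$|\Phi|\le2^T\sum_\phi2^{-\operatorname{cost}(\phi)}\le2^T\prod_v\left(1+\sum_{l\ge1}16^l\,2^{-\lambda(l+d_v-D)_+}\right).$$
A factor of depth $d<D$ is at most $3\cdot16^{D-d}$. The logarithms of these factors sum to at most $6M\sum_{d<D}2^d(D-d)\le12M(2^D-1)$. A factor of depth $d\ge D$ is at most $1+32\cdot2^{-\lambda}2^{-5(d-D)}$. The logarithms of these sum to $O(M2^{D-\lambda})$. Since $2^{D-\lambda}\le2^D-1+2^{-\lambda}$, the size bound follows.

Replacing a factor of $\phi$ by the constant function never raises its cost, so backtracking lists $\Phi$. Only levels $l\le D+T$ occur. Their cells have dyadic endpoints with $O(4^{D+T})$ bits, and Gram–Schmidt orthogonalization constructs their bases within the stated time. ∎

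## 3. Learning regular functions and functions of small width

### 3.1. Learning regular functions

We rank the variables by observed correlation, as proposed in [2]. With a nearly linear sample, this ranking may misplace most variables. It is still good enough, because the effect of permuting $m$ variables of similar strength grows only like $\sqrt m$.

For a sorted $f$ and a permutation $\sigma$, put
$$\rho(\sigma)=\Pr[f(x)\ne f(x_{\sigma(1)},\dots,x_{\sigma(n)})].$$
The triangle inequality gives $\rho(\sigma\sigma')\le\rho(\sigma)+\rho(\sigma')$.

**Lemma 5** *If $\sigma$ moves only variables in an interval $[p,q]$ of length $m$, then*
$$\rho(\sigma)\le C\left(b\sqrt m\,(a_p-a_q)+mn^{-3}\right).$$

**Proof.** By (1), each exchange within $[p,q]$ contributes at most $(a_p-a_q)/2$. This settles the case $m\le4b$. Otherwise, at the cost of at most $2b$ exchanges, we may assume that $\sigma$ moves only variables in $I=[p+b,q-b]$.

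By (3), it suffices to bound $\Pr[f(x)\ne f(x^*)]$, where $x^*$ is a random rearrangement of $x$ on $I$. Use an encoding with $I$ as a root. Resampling its split coordinates one at a time produces $x^*$. The step at $v$ changes $f$ with probability $\mathbf E[2\theta_v(1-\theta_v)]\le2J_v$.

The split intervals of depth $d$ are disjoint and have length at most $2m/2^d$. Their extensions by $b$ lie in $[p,q]$, and each pair $i,i+1$ lies in $O(b)$ of the extensions. Lemma 2(a) therefore gives
$$\sum_vJ_v\le C\sum_{d\ge0}b\sqrt{m/2^d}\,(a_p-a_q)+Cmn^{-3},$$
which proves the lemma. ∎

**Lemma 6** *Let $0<\tau\le1/\sqrt n$, and suppose $|\tilde a_i-a_i|\le\tau$ for all $i$. If $\pi$ lists the variables in decreasing order of $\tilde a_i$, then*
$$\rho(\pi)=O\left((\tau\sqrt n)^{1/2}\log n+n^{-2}\right).$$

**Proof.** For $k\ge0$, let $G_k=\{i:2\tau k\le a_i<2\tau(k+1)\}$ and $N_k=|G_k|$. These groups are intervals. The two rankings can disagree about a pair of variables only if the pair lies in one group or in two consecutive groups.

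We claim that two rounds turn the list $1,\dots,n$ into $\pi$. First sort each block of positions $G_{2k+1}\cup G_{2k}$ into the order of $\pi$. The members of such a block that are out of order with an earlier block now form a prefix of it. They all belong to $G_{2k+1}$, so this prefix lies within the positions $G_{2k+1}$. Likewise, the members out of order with a later block lie within the positions $G_{2k}$. Sorting each block of positions $G_{2k}\cup G_{2k-1}$ therefore removes all remaining inversions.

The $a_i$ vary by at most $4\tau$ on each block. Lemma 5 gives $\rho(\pi)\le C(b\tau\sum_k\sqrt{N_k}+n^{-2})$. We know that $\sum_kN_k=n$ and $\sum_k(2\tau k)^2N_k\le1$. Applying Cauchy–Schwarz separately to $k<K$ and $k\ge K$,
$$\tau\sum_k\sqrt{N_k}\le\tau\sqrt{Kn}+K^{-1/2}.$$
Take $K=\lceil1/(\tau\sqrt n)\rceil$. ∎

**Theorem 7** *For $n\log^7n\le s\le2^n$, regular functions can be learned with expected error $O((\log n)/(\log s)^{3/2})$, using $s$ calls to $SAMPLE$ and time polynomial in $s$. In particular, polynomial time suffices for error $O(1/\sqrt{\log n})$.*

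**Proof.** Use half the examples to estimate each $a_i=\mathbf E[(2f-1)(2x_i-1)]$. By Hoeffding's inequality, all estimates are within $\tau=4\sqrt{(\ln s)/s}$, except with probability $O(s^{-3})$. Rename the variables in the estimated order. By Lemma 6, the target is now within distance
$$\eta=O\left(\left(\frac{n\log s}{s}\right)^{1/4}\log n+n^{-2}\right)$$
of a sorted function. In the stated range, $n\log^7s=O(s)$ and $\log s\le n$, so $\eta=O((\log n)/(\log s)^{3/2})$. Apply Theorem 1 to the remaining examples. ∎

### 3.2. Generalizations

With several chains, correlations no longer reveal which variables are comparable. Membership queries do, in the following approximate sense. The proof is in the appendix.

**Lemma 8** *Given $MEMBER$ for a monotone function $f$ of width $w$, one can in polynomial time partition the variables into at most $w$ ordered lists such that, with probability at least $1-1/n$, these lists are chains of some monotone function within distance $1/n$ of $f$.*

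**Theorem 9** *Monotone functions of width at most $w$ can be learned with expected error*
$$O\left(\log(2w)\sqrt{w/\log n}\right)$$
*in polynomial time using $MEMBER$. With unlimited time, polynomially many calls to $SAMPLE$ give the same error.*

**Proof.** Suppose first that the chains are known. Pad each to length $2^{\lceil\log n\rceil}$ with irrelevant variables, and encode it separately with standard roots.

The proofs of Lemmas 2 and 3 apply to each chain, with the other variables left untouched and $\|a\|$ taken over that chain. These $w$ norms sum to at most $\sqrt w$. So Lemma 4 applies with $M=O(w\log n)$ and $B=O(\sqrt{w\log n})$. Take $D=0$, $T=(\log n)/4$, and $\lambda=\log w+C$. Then $|\Phi|\le\sqrt n$, and the proof of Theorem 1 with $s=n$ gives the stated error. As before, a target within distance $\eta$ of such a function adds only $O(\eta)$.

With $MEMBER$, Lemma 8 supplies the chains. With $SAMPLE$, run the algorithm on each of the at most $n!\,2^n$ systems of lists, and keep the hypothesis that does best on $n^2$ fresh examples. By Hoeffding's inequality, the selection adds $O(\sqrt{(\log n)/n})$ to the expected error. ∎

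## 4. Hardness of learning

The bounds in this section hold for algorithms that have unlimited time and are told the ranking or the chains. The first matches Theorem 7. It places random labels on an antichain, as do the slice functions of [8] and the grid functions of [11]. Here the antichain is built from rounded prefix sums at $\Theta(\log n)$ scales.

**Theorem 10** *Fix $0<\delta<1$, and let $n\le s\le2^{n^{1-\delta}}$. There is a distribution over sorted functions on which every algorithm making at most $s$ calls to $MEMBER$ has expected error $\Omega(\delta(\log n)/(\log s)^{3/2})$.*

**Proof.** Let $L=\lfloor(\delta/2)\log n\rfloor$ and $k=\lceil3(\log s)/L\rceil$. Starting at the first variable, lay out $k$ consecutive blocks of length $4^j$ for each *scale* $j=1,\dots,L$ in turn. They use at most $2k4^L\le n$ variables.

Let $W_\beta$ be the sum of $2x_i-1$ from the first variable through the end of block $\beta$. For a block $\beta$ of scale $j$, put
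$$y_\beta(x)=\lfloor2^{-j}W_\beta+\xi_\beta\rfloor,$$
where the offsets $\xi_\beta\in[0,1)$ are chosen below. Let $Y=\sum_\beta y_\beta$ and $\Sigma=\sqrt{5Lk^3}$.

**Claim 1** *For any offsets, each value of the vector $y(x)$ has probability at most $s^{-3}$.*

**Proof.** Condition on the blocks before $\beta$. A given value of $y_\beta$ confines the signed sum over $\beta$ to a half-open interval of length $2^j$. That interval contains $2^{j-1}$ even integers, each of probability at most $2^{-j}$. So the conditional probability is at most $1/2$. There are $kL\ge3\log s$ blocks. ∎

**Claim 2** *For some offsets and some integer $r$, we have $\Pr[Y=r]\ge1/(7\Sigma)$.*

**Proof.** Choose the offsets independently and uniformly. Given $x$, the $y_\beta$ are then independent, with means $2^{-j}W_\beta$ and variances at most $1/4$. In the sum of these means, a sign $2x_i-1$ of scale $j$ has coefficient at most $2k2^{-j}$. Hence
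$$\mathbf E\,Y^2\le\sum_{j=1}^Lk4^j(2k2^{-j})^2+kL/4\le\Sigma^2.$$
Fix offsets for which $\mathbf E_xY^2\le\Sigma^2$. With probability at least $3/4$, the value of $Y$ is one of the at most $5\Sigma$ integers in $[-2\Sigma,2\Sigma]$. ∎

Define the target to be 1 where $Y>r$ and 0 where $Y<r$. Where $Y=r$, give each value of the vector $y$ its own independent fair label. Distinct vectors with the same sum are incomparable, so the target is an increasing function of $y$. Adding a 1 to $x$, or moving a 1 to the left, decreases no $y_\beta$. The target is therefore sorted.

Each query reveals at most one random label. By Claim 1, the revealed labels cover probability at most $s^{-2}$. All other labels remain fair given the answers, so the expected error is at least
$$\frac12\left(\frac1{7\Sigma}-s^{-2}\right).$$
Since $\Sigma=O((\log s)^{3/2}/L)$, the theorem follows. ∎

For larger width we use the random DNF formula and the augmented oracle of [2], applied to prefix majorities in place of variables. The case $w=n$ recovers their bound for polynomially many queries.

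**Theorem 11** *Fix a polynomial $s=s(n)\ge n$, and let $1\le w\le n$. Every algorithm making at most $s$ calls to $MEMBER$ has, on some monotone function of width at most $w$, expected error at least*
$$\frac12-O\left(\frac{\log n}{\sqrt{w\log(2n/w)}}\right).$$
*If $w\le\log n$, it also has expected error $\Omega(\sqrt{w/\log n})$ on some such function. The constants depend only on the polynomial.*

**Proof.** Form $w$ lists of $\lfloor n/w\rfloor$ variables. In each list, lay out as many consecutive blocks of lengths $1,4,4^2,\dots$ as fit. Leftover variables are irrelevant and go at the ends of the lists.

For each block, take the majority of its list up to the end of that block. These prefixes have odd length, so we get $N=\Theta(w\log(2n/w))$ unbiased bits $y_1,\dots,y_N$. Every monotone function of these bits has the lists as chains. The bits are dependent, but the following claim is all we need.

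**Claim 3** *Every set $A$ of these bits is all ones with probability at most $e^{-c|A|}$. Their total $|y|$ has variance $O(N)$.*

**Proof.** Consider one list. Number its blocks from 0, and let $Z_k$ be the signed sum over block $k$. Reveal the $Z_k$ in order, and consider the Doob martingale of $\sum_{j\in A}y_j$.

Each value of $Z_j$ has probability at most $2^{-j}$. So for $j>k$, changing $Z_k$ by $\Delta$ changes $\mathbf E[y_j\mid Z_0,\dots,Z_k]$ by at most $|\Delta|2^{-j}$. Since $\mathbf E|Z_k|\le2^k$, the $k$th martingale difference has absolute value at most
$$\gamma_k\left(1+2^{-k}|Z_k|\right),\qquad\text{where }\gamma_k=\sum_{j\in A,\ j\ge k}2^{k-j}.$$

The variable $2^{-k}Z_k$ is independent of the past and subgaussian with an absolute constant. Each difference is therefore conditionally subgaussian with variance parameter $O(\gamma_k^2)$. Over all the independent lists, $\gamma_k\le2$ and $\sum\gamma_k\le2|A|$. Hence, for all real $u$,
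$$\mathbf E\exp\Bigl(u\sum_{j\in A}(y_j-1/2)\Bigr)\le e^{Cu^2|A|}.$$
Both assertions follow. ∎

Choose an integer $t=\Theta(\log n)$ with $e^{-ct}\le s^{-3}$. If $t>N/8$, the first bound of the theorem is vacuous. The second then concerns only $w=O(1)$, where it follows from Theorem 10. So assume $t\le N/8$.

Fix an integer $k_0=N/2+O(\sqrt N)$, and define $p$ by $(1-p)^{\binom{k_0}{t}}=1/2$. The target is a DNF formula in $y$ that contains each conjunction of $t$ bits independently with probability $p$. A point with $|y|=k$ is negative with prior probability
$$P(k)=2^{-\binom kt/\binom{k_0}t}.$$
For $k\ge N/4$, the increments of $\ln\binom kt$ are $O(t/N)$. The map $u\mapsto2^{-e^u}$ is Lipschitz, so
$$|P(k)-1/2|\le Ct\,|k-k_0|/N. \tag{4}$$
For $k<N/4$, this inequality is trivial.

Strengthen the oracle as follows. On a query, it goes through the conjunctions satisfied by that point in a fixed order. It reveals whether each is present, and stops at the first one that is. Given the answers, all unrevealed conjunctions are still present independently with probability $p$. At most $s$ present conjunctions are revealed. By Wald's identity, the expected number of distinct revealed conjunctions is at most $s/p$.

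Now take an independent test point. By Claim 3, it satisfies a revealed present conjunction with probability at most $se^{-ct}$. Otherwise, if it satisfies $z$ revealed absent conjunctions, its posterior probability of being negative is $(1-p)^{\binom{|y|}t-z}$. This is within $pz$ of $P(|y|)$, and Claim 3 gives $\mathbf E[pz]\le se^{-ct}$. Every algorithm therefore has expected error at least
$$\mathbf E\min\{P(|y|),1-P(|y|)\}-2s^{-2}.$$

For the first bound, take $k_0=\lfloor N/2\rfloor$. By (4) and Claim 3, the error is at least $1/2-O(t/\sqrt N)$.

For the second, note that $|y|$ is within $O(\sqrt N)$ of $N/2$ with probability at least $1/2$. By pigeonhole, we can choose $k_0$ so that the right side of (4), at $k=|y|$, is at most $1/4$ with probability $\Omega(\min\{1,\sqrt N/t\})$. For $w\le\log n$ this is $\Omega(\sqrt{w/\log n})$. ∎

## 5. Conclusions

A ranking of the variables that is valid at every input lowers the optimal polynomial-time error for monotone functions from $1/2-\Theta((\log n)/\sqrt n)$ to $\Theta(1/\sqrt{\log n})$. Beyond that point, accuracy is expensive. By Theorems 7 and 10, for $1/n\le\epsilon\le c/\sqrt{\log n}$, both the time and the number of examples needed for error $\epsilon$ are
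$$\exp\left(\Theta\left(\left(\frac{\log n}{\epsilon}\right)^{2/3}\right)\right).$$

For width $w$ and a polynomial budget, the optimal error tends to 0 when $w=o(\log n/(\log\log n)^2)$, and to $1/2$ when $w=\omega(\log n)$. We have not closed the factor $\log(2w)$ between Theorems 9 and 11. We also do not know whether $SAMPLE$ alone gives vanishing error in polynomial time when there are two unknown chains.

## Appendix

**Proof of Lemma 8.** Define the violation probabilities
$$\nu_{ij}=\Pr[x_i=0,\ x_j=1,\ f(x)>f(x^{ij})].$$
Then $i\succeq j$ exactly when $\nu_{ij}=0$. We also have $\nu_{ik}\le\nu_{ij}+\nu_{jk}$. To see this, write only the bits $(x_i,x_j,x_k)$. A move from $k$ to $i$ factors as $001\to010\to100$ or as $011\to101\to110$. A violation forces a violation at one of the two steps, and no step is used twice.

Test each ordered pair $(i,j)$ on $n^6$ random points, and draw an arc from $i$ to $j$ if no violation appears. Every true relation gives an arc. Except with probability $n^2e^{-n}$, every arc has $\nu_{ij}\le n^{-5}$. In that case every pair in the transitive closure has $\nu_{ij}\le n^{-4}$.

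Order each equivalence class of the closure arbitrarily. The resulting partial order has no antichain of size greater than $w$, because the closure contains $\succeq$. By Dilworth's theorem [5], it can be partitioned into at most $w$ chains, and bipartite matching finds such a partition. These chains are our lists.

It remains to find a nearby function for which they are true chains. We use the classical shift $S_{jk}$ [6]. On each pair $x,x^{jk}$ with $x_j=1$ and $x_k=0$, it puts the larger function value at $x$ and the smaller at $x^{jk}$. This establishes $j\succeq k$. It never increases the distance between two functions, and it moves $f$ by $2\nu_{jk}$. By the triangle inequality, any sequence of shifts moves $f$ by at most the sum of the corresponding numbers $2\nu_{jk}$, all computed for $f$ itself.

The shift $S_{jk}$ preserves each of the following:

1. monotonicity;
2. any relation involving neither $j$ nor $k$;
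3. any relation $j\succeq i$;
4. any pair of relations $i\succeq j$ and $i\succeq k$.

The first two hold because maximum and minimum are increasing operations. For the last two, fix all bits except $i,j,k$. Among the three points with a single 1, a stronger variable's point has the larger value. Among the three points with a single 0, it has the smaller value. In each triple the shift sorts the entries of $j$ and $k$ in favor of $j$, which preserves both properties.

Number the variables of one list $1,\dots,m$ and apply the shifts in the order
$$S_{12},S_{13},\dots,S_{1m},\ S_{23},\dots,S_{2m},\ \dots,\ S_{m-1,m}.$$
By properties 2 to 4, every relation survives once it is established. Treat the other lists in the same way. The final function is monotone and has all the lists as chains. Fewer than $n^2$ shifts were used, so its distance from $f$ is at most $2n^{-2}$. ∎
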